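# A general purpose annealing algorithm that competes with every near-equilibrium schedule

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We present a Markov chain Monte Carlo algorithm that finds approximate domain optimizers of bounded measurable criteria without being given an annealing schedule. Fix a symmetric, positive semidefinite proposal kernel, a residual domain $\alpha$ and a bound $1/\eta$ on the inverse temperature. Suppose that some schedule, chosen with full knowledge of the criterion, is likely to succeed in $T$ steps while dissipating a bounded amount of work, or that some reversible simulated or parallel tempering scheme has round trip time $T$. We show that the algorithm then succeeds with constant probability after $O(T\log^3(2/\alpha)\log(2/\eta))$ evaluations. No Markov chain is assumed to mix. We also show that the algorithm can be exponentially faster than every schedule for the usual families of distributions, and that no algorithm can compete with all tuned chains if the condition on dissipated work is dropped. The guarantee extends to expected value criteria, at the cost of averaging.**

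## I. Introduction

The performance of simulated annealing depends on how it is tuned, and the right tuning depends on the criterion. Classical results identify good schedules for a fixed finite problem as the running time tends to infinity [4], [5]. Low temperature estimates for continuous problems rely on a bound on the energy barriers [6]. Polynomial bounds are available for convex and nearly convex criteria, with schedules designed for that structure [7], [8].

Lecchini-Visintini, Lygeros and Maciejowski [1], [2], building on [3], obtained finite-time guarantees for every bounded measurable criterion. They asked only for an approximate domain optimizer, a point that is beaten by more than $\epsilon$ on at most a fraction $\alpha$ of the domain. Their general bound on the number of steps is exponential in $1/\epsilon$. Noting that a schedule can outperform any constant temperature [9], they closed by asking for general purpose schedules that work under equally weak assumptions, and for ways to exploit structure where it exists.

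In the worst case nothing improves on the $1/\alpha$ evaluations of pure random search. The question therefore has to be asked one criterion at a time: can a single algorithm be nearly as fast, on every criterion, as the annealing method best tuned for that criterion?

We show that it can, provided that the tuned method stays near equilibrium. The proof passes through one number $R$, an effective resistance built from the proposal kernel and the residual domains of the criterion. Our algorithm needs $O(R\log^3(2/\alpha)\log(2/\eta))$ evaluations, where $1/\eta$ bounds the inverse temperatures of its competitors. Conversely, for a symmetric positive semidefinite proposal, every schedule with bounded dissipated work needs $\Omega(R)$ steps, and every reversible tempering scheme has round trip time $\Omega(R)$. Neither statement involves a mixing time, so the criterion may have arbitrarily deep traps. When $\log(1/\alpha)$ is proportional to the dimension, the price of not tuning is polynomial in the dimension.

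In Section II we define the resistance. In Section III we present the algorithm, bound its cost (Theorem 1) and discuss related methods. In Section IV we show that the resistance limits near-equilibrium schedules (Theorem 2) and tempering schemes (Theorem 3), and give examples that mark the limits of the comparison. All proofs are in the Appendix.

## II. The resistance of an optimization problem

Let $\lambda$ be the Lebesgue measure on $\mathbb R^n$. Logarithms are natural unless a base is shown, and $c$ stands for absolute constants. Throughout, $\epsilon,\alpha,\rho\in(0,1)$ and $\eta\in(0,1]$, and we set $L=\lceil\log_2(1/\alpha)\rceil$.

We wish to maximize $U$ over $\Theta\subseteq\mathbb R^n$. Algorithms can draw points from the uniform distribution $\mu=\lambda/\lambda(\Theta)$ on $\Theta$, and can propose moves from a given Markov kernel $G$. Write $Q(d\theta,d\theta')=\mu(d\theta)G(\theta,d\theta')$.

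*Assumption 1:* $\Theta$ is measurable with $0<\lambda(\Theta)<\infty$, and $U:\Theta\to[0,1]$ is measurable. The proposal is symmetric, that is, $Q$ is invariant under exchange of its arguments.

This assumption is in force everywhere. The next one is used only in Theorem 2 and its consequences.

*Assumption 2:* $\int h(\theta)h(\theta')\,dQ\ge0$ for every bounded measurable $h$.

It holds for the uniform proposal, for Gaussian increments with moves outside $\Theta$ rejected, and for any $G$ that stays put with probability at least $1/2$.

Given a bounded weight $w:\Theta\to(0,\infty)$, a *Metropolis step for $w$* draws $\theta'\sim G(\theta,\cdot)$ and accepts it with probability $\min\{1,w(\theta')/w(\theta)\}$. Its kernel $P_w$ is reversible for $w\mu$ and has Dirichlet form

$$\mathcal E_w(h)=\int h\,(h-P_wh)\,w\,d\mu=\frac12\int\big(h(\theta)-h(\theta')\big)^2\min\{w(\theta),w(\theta')\}\,dQ .$$

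This form is increasing and positively homogeneous in $w$.

*Definition 1* (Approximate domain optimality [1]): The set of approximate domain optimizers with value imprecision $\epsilon$ and residual domain $\alpha$ is

$$\Theta(\epsilon,\alpha)=\big\{\theta\in\Theta \;\big|\; \mu\{U>U(\theta)+\epsilon\}\le\alpha\big\}.$$

We abbreviate this set to $B$. It has measure at least $\alpha$, and any point at least as good as a point of $B$ belongs to $B$. It is therefore enough to visit $B$ once and return the best point seen.

*Definition 2* (Resistance): Let

$$r(\theta)=\mu\{U>U(\theta)-\eta\},\qquad v(\theta)=\frac1{\max\{r(\theta),\alpha\}} .$$

The resistance $R=R(\epsilon,\alpha,\eta)$ is given by

$$\frac1R=\inf_h\Big\{\int(1-h)^2d\mu+\mathcal E_v(h)\Big\},\tag{1}$$

where the infimum is over measurable $h:\Theta\to[0,1]$ that vanish on $B$.

Here $r(\theta)$ is the fraction of the domain that is at least nearly as good as $\theta$. Think of an electrical network in which a source is joined to each point with conductance $\mu(d\theta)$. Each proposed move has conductance $Q$, divided by the value of $r$ at its worse end. Then $R$ is the effective resistance between the source and $B$.

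Always $1\le R\le1/\mu(B)\le1/\alpha$. One good route to $B$ makes $R$ much smaller, whatever the criterion does elsewhere, as the following shows.

*Proposition 1:* Let $\Theta=A_0\supseteq A_1\supseteq\dots\supseteq A_d$ with $A_d\subseteq B$. Suppose that for each $j<d$ we have $\mu(A_{j+1})\ge\mu(A_j)/2$ and $r\le\mu(A_j)/\beta$ on $A_j$. Suppose also that the chain on $A_j$ that proposes from $G$ and rejects moves out of $A_j$ has spectral gap at least $\gamma$. Then $R\le1+d^2/(\beta\gamma)$.

The sets $A_j$ form a funnel that holds a fraction $\beta$ of each level set. The rest of each level set may consist of traps.

## III. A general purpose algorithm

### A. Proposed algorithm

If $r$ were known we would run the Metropolis chain for $v$. Algorithm 1 uses instead a staircase

$$w(\theta)=1+\sum_{i=1}^L2^i\,\mathbf 1\{U(\theta)>b_i\},\tag{2}$$

in which $b_i$ is a guess at the value exceeded on a fraction $2^{-i}$ of the domain. The algorithm proceeds in *tours*, each starting from a fresh uniform point and lasting at most $N$ steps. For each $i$ it keeps a piecewise constant probability density $p_i$ on $[0,2]$, from which the guess is made.

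```
Algorithm 1 (Annealing by tours)
  initialization
      Set p_i = uniform density on [0,2], i = 1,...,L
  repeat
      Set b_i so that p_i has mass 1/(8L) on [0,b_i], i = 1,...,L
      Define w by (2)
      Extract θ ~ μ;  set ℓ = 0 and z_1 = ... = z_L = 0
      while ℓ < N
          With probability 1/(1+w(θ)) leave the while loop
          Add 2^i 1{U(θ) > b_i} / w(θ) to z_i, i = 1,...,L
          Move θ by a Metropolis step for w;  set ℓ = ℓ+1
      Multiply p_i by 1 - (z_i - 2)/(4N) on [0,b_i]
          and renormalize, i = 1,...,L
  until the budget is spent
  return the best point evaluated
```

TABLE I

The quantity $z_i$ is the share of the tour spent on account of the $i$th stair. A large share is evidence that $b_i$ is too low, and the guess is raised. A small share is ambiguous, since $b_i$ may be too high or the region above it may just be hard to reach. All guesses are therefore kept under a slight downward pressure. Taking $b_i$ as a low quantile of $p_i$ makes the gain from correcting one guess that is too high outweigh the harm done to all the others.

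*Theorem 1:* If $N\ge16LR$, the expected number of evaluations of $U$ until Algorithm 1 first visits $\Theta(\epsilon,\alpha)$ is at most

$$66\,NL^2\log(2/\eta).$$

The theorem does not say that the guesses converge. Most of a level set may never be reached, and its measure is then never learned. The proof shows only that every tour either makes progress towards the true values on average, or has a fair chance of visiting $B$.

The resistance need not be known, because $N$ can be read off the budget.

*Corollary 1:* Given a budget $k$, let $m=\lceil\log\frac1{1-\rho}\rceil$ and $k_0=\lfloor k/m\rfloor$. Run Algorithm 1 independently $m$ times, with $k_0$ evaluations each and $N=\lfloor k_0/(180L^2\log(2/\eta))\rfloor$. If

$$k\ge3200\,m\,R\,L^3\log(2/\eta),\tag{3}$$

the best point evaluated lies in $\Theta(\epsilon,\alpha)$ with probability at least $\rho$.

Since $R\le1/\alpha$, this is never more than logarithmic factors above the bound for pure random search. In the setting of Proposition 1 it is polynomial in $L$, $d$, $1/\beta$ and $1/\gamma$.

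Now let $U(\theta)=\int u(x,\theta)P(dx;\theta)$ be an expected value criterion with $u\in[0,1]$. The distribution of $x$ may depend on $\theta$.

*Corollary 2:* In Corollary 1, replace each evaluation by the mean of $K\ge\frac1{2\eta^2}\log\frac{2k}{1-\rho}$ fresh samples of $u$, and store this mean with the point. If (3) holds with $R=R(\epsilon,\alpha,3\eta)$, the point with the largest mean lies in $\Theta(\epsilon+2\eta,\alpha)$ with probability at least $2\rho-1$.

### B. Related methods

The weight $v$ is essentially the $1/k$ ensemble of Hesselbo and Stinchcombe [10], which is the closest earlier work. They showed that independent samples from it are, up to a logarithmic factor, as informative as those from rival ensembles. Their observation that it dominates every monotone density is used in (5) below. They did not bound the time needed to find the weights or to reach a target.

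Staircases of the form (2) are used in diffusive nested sampling [11]. Penalizing overpopulated levels is the idea of the Wang–Landau algorithm [12], and tuning an ensemble for round trips was proposed in [13]. The convergence theory in [14] is asymptotic and assumes a proposal density bounded away from zero, while the exit time estimates in [15] are proved for a three-state model. The guarantee in Theorem 1 is finite-time, holds for any symmetric proposal, and depends only logarithmically on the resolution $\eta$.

Population methods of the "go with the winners" type [16], [17] also tolerate traps. Their guarantees concern trees or assume expansion within level sets, and their particles never return to lower levels. In [18] a schedule is learned from a sample of problem instances, whereas we have a single instance. Our update of $p_i$ is a form of probabilistic bisection [19], and the tours are regenerations at an artificial atom, as in [20].

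We know of no earlier finite-time result that compares one algorithm with the best tuned annealing method on every criterion, with an overhead that is polylogarithmic in $1/\alpha$.

## IV. Comparison with tuned annealing

Call a probability density $\pi$ with respect to $\mu$ *admissible* if $\pi\propto\phi(U)$, where $\phi:[0,1]\to(0,\infty)$ is measurable and

$$\phi(y)\le e\,\phi(y')\quad\text{whenever } y<y'+\eta .$$

This covers the densities $[U+\delta]^J$ of [1] when $J\le\delta/\eta$, and the Boltzmann densities $e^{JU}$ when $J\le1/\eta$. It also covers every increasing $\phi$ whose logarithm has slope at most $1/\eta$.

A *schedule* is any sequence $\pi_1,\dots,\pi_T$ of admissible densities. It need not cool monotonically, and it may be chosen with full knowledge of $U$. A run of the schedule starts from $\theta_0\sim\mu$ and obtains $\theta_t$ from $\theta_{t-1}$ by a Metropolis step for $\pi_t$. The run *succeeds* if $\theta_t\in B$ for some $t\le T$. With $\pi_0=1$, its *dissipated work* is

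$$D_t=\sum_{s=1}^t\log\frac{\pi_{s-1}(\theta_{s-1})}{\pi_s(\theta_{s-1})}.$$

This is the usual thermodynamic measure of departure from equilibrium [21], [22], and $e^{-D_t}$ is the normalized weight of annealed importance sampling [23].

*Theorem 2:* Let Assumption 2 hold, and consider a schedule of length $T$.

(i) Suppose that with probability at least $1/2$ the run succeeds and $\max_{t\le T}D_t\le D$, where $D\ge0$. Then $R\le1100\,e^{2D}\,T$.

(ii) Suppose that the schedule consists of $S$ stages, on each of which $\pi_t$ is constant. Let $f_s$ be the density of the law of the state entering stage $s$, relative to the target distribution of that stage. Suppose that with probability at least $1/2$ the run succeeds and, for every $s$, the entering state has $f_s\le C$, where $C\ge1$. Then $R\le200\,CST$.

Part (ii) covers the usual way of analysing annealing, in which each stage provides a warm start for the next. For example, suppose that the run succeeds with probability $3/4$, that each stage ends within total variation distance $1/(8S)$ of its target, and that $\pi_{t-1}\le(C/2)\pi_t$ for all $t$. Then the hypothesis of (ii) holds.

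Next consider simulated tempering [24] or parallel tempering [25], with any admissible densities $\pi_0=1,\pi_1,\pi_2,\dots$ as a finite set of levels. Each step chooses, with fixed probabilities, between two kinds of move. The first is a Metropolis step for one replica at its current level. The second changes or swaps levels by any reversible rule, without moving any point. In simulated tempering the weights of the levels are arbitrary.

A *round trip* starts when a replica leaves level $0$ and then reaches $B$ before returning to that level. The *round trip time* is the reciprocal of the expected number of round trips started per step, in equilibrium and over all replicas.

*Theorem 3:* If such a scheme has round trip time $T$, then $R\le eT$.

Combining these bounds with Corollary 1 gives the main result.

*Corollary 3:* The procedure of Corollary 1 depends only on $k$, $\alpha$, $\eta$ and $\rho$. For every $U$ and $\epsilon$, it returns a point of $\Theta(\epsilon,\alpha)$ with probability at least $\rho$ as soon as

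$$k\ge c\;T^*\log^3\frac2\alpha\;\log\frac2\eta\;\Big\lceil\log\frac1{1-\rho}\Big\rceil .$$

Here $T^*$ may be the round trip time of any tempering scheme as above. Under Assumption 2 it may also be $e^{2D}T$ or $CST$ for any schedule as in Theorem 2.

For the two usual families the converse fails badly, even if the schedule is allowed to leave equilibrium and to use feedback.

*Proposition 2:* For every $d\ge2$ there is a problem satisfying Assumptions 1 and 2, with $\epsilon=1/4$, $\alpha=2^{-d-3}$ and $\eta=1/(16d^2)$, for which $R\le cd^2$ and the following holds. Start from $\mu$ and make Metropolis steps for $[U+\delta_t]^{J_t}$ or for $e^{J_tU}$, where $J_t\ge0$ and $\delta_t>0$ are arbitrary functions of the past. Then $B$ is visited within $T$ steps with probability at most $c(T+1)(8/9)^d$.

On this problem Algorithm 1 needs $O(d^5\log d)$ evaluations.

The last two results apply to all randomized algorithms that know $\Theta$ and $G$ and may evaluate $U$ anywhere. We say that such an algorithm *solves* a family of criteria if, for each member, it returns a point of $B$ with probability at least $1/2$. First, one factor of $L$ in (3) is unavoidable.

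*Proposition 3:* For integers $2\le d\le M\le2^d$ there is a family satisfying Assumptions 1 and 2, with $\epsilon=1/4$, $L=2d+1$, $\eta=1/(4d)$ and $R\le32M$, that cannot be solved with fewer than $dM/2-1$ evaluations.

Second, the restriction to schedules near equilibrium cannot be removed.

*Proposition 4:* For every $d\ge2$ there is a family satisfying Assumptions 1 and 2, with $\epsilon=1/4$, $L=O(d)$ and $1/\eta=O(d\log d)$, that cannot be solved with fewer than $2^{d-1}-1$ evaluations. Yet each member has a schedule that meets the hypothesis of Theorem 2(i) with $T=O(d^2)$ and $D=O(d\log d)$.

Hence no algorithm can replace the factor $e^{2D}$ in Corollary 3 by $e^{o(D/\log D)}$.

## V. Concluding remarks

For a given proposal, knowledge of the criterion saves at most logarithmic factors over Algorithm 1, as long as it is used to tune a tempering scheme or a schedule with bounded dissipation (Corollary 3). Far from equilibrium the same knowledge can save an exponential factor (Proposition 4). Any bound on the resistance, however it is obtained, becomes a finite-time guarantee for one fixed algorithm (Theorem 1).

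Several questions remain. The best power of $\log(1/\alpha)$ in (3) lies between one and three, and we have not determined it. We have not optimized the constants or the number of samples in Corollary 2. The proposal kernel is taken as given, and it would be useful to know when it can be learned as well.

## Appendix: Proofs

We write $\mathcal A(h)=\int(1-h)^2d\mu$. By a *test function* we mean a function $h$ allowed in (1). By the Cauchy–Schwarz inequality, for $a>0$,

$$a\le\sqrt{\mathcal A(h)}+y\sqrt{\mathcal E_v(h)}\ \text{ for all test functions}\quad\Longrightarrow\quad R\le\frac{1+y^2}{a^2}.\tag{4}$$

Only pairs with a point outside $B$ contribute to the Dirichlet form of a test function. Outside $B$ we have $r>\alpha$, so on these pairs $\min\{v(\theta),v(\theta')\}=1/\max\{r(\theta),r(\theta')\}$.

If $\pi$ is admissible, then $1\ge\int_{\{U>U(\theta)-\eta\}}\pi\,d\mu\ge\pi(\theta)r(\theta)/e$. Hence

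$$\mathcal E_\pi(h)\le e\,\mathcal E_v(h)\quad\text{for every test function } h.\tag{5}$$

### A. Proof of Proposition 1

Let $\bar h_j$ be the mean of a test function on $A_j$. Since $A_{j+1}$ fills at least half of $A_j$,

$$(\bar h_j-\bar h_{j+1})^2\le\operatorname{Var}_{A_j}(h)\le\frac{\mathcal E_{\mathbf 1_{A_j}}(h)}{\gamma\,\mu(A_j)}\le\frac{\mathcal E_v(h)}{\beta\gamma}.$$

Also $|1-\bar h_0|\le\sqrt{\mathcal A(h)}$ and $\bar h_d=0$. Apply (4) with $a=1$. ∎

### B. Proof of Theorem 1 and its corollaries

The proof of Theorem 1 is valid on any probability space with a symmetric proposal, and for any measurable target $B$ with $R$ defined by (1).

*Lemma 1:* Consider a tour with weight $w$ and no limit on its length.

(a) The expected number of Metropolis steps made from points of a set $A$ is $\int_Aw\,d\mu$.

(b) If $w\ge v/2$, the tour visits $B$ with probability at least $1/(2R)$.

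*Proof:* (a) The measure $\nu$ of expected counts satisfies $\nu=\frac w{1+w}(\mu+\nu P_w)$. This equation has a unique finite solution, because $\sup\frac w{1+w}<1$. Since $w\mu$ is invariant for $P_w$, the solution is $w\mu$.

(b) Let $h(\theta)$ be the probability that a tour started at $\theta$ ends without visiting $B$. Then $h=0$ on $B$. Elsewhere $(1+w)h=1+wP_wh$, that is, $w(h-P_wh)=1-h$. Hence $\mathcal E_w(h)=\int h(1-h)\,d\mu$. The probability of a visit is therefore

$$\int(1-h)\,d\mu=\mathcal A(h)+\mathcal E_w(h)\ge\tfrac12\big(\mathcal A(h)+\mathcal E_v(h)\big)\ge\frac1{2R}.\qquad∎$$

*Proof of Theorem 1:* Let $u_i=\min\{y\ge0:\mu\{U>y\}\le2^{-i}\}$. Fix a point $x$ of the box $\prod_{i=1}^L[u_i,u_i+\eta]\subseteq[0,2]^L$, and define the potential

$$\Phi(x)=\sum_{i=1}^L\log p_i(x_i).$$

Consider one tour, with probabilities and expectations conditional on the earlier tours. The tour costs $\ell+1$ evaluations. Let $H$ be the event that it visits $B$, and let $\Delta\Phi$ be the change in the potential. We claim that

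$$\mathbb E\,\Delta\Phi\ge\frac{\mathbb E(\ell+1)-N\,\mathbb P(H)}{64NL}.\tag{6}$$

Put $q=1/(8L)$ and $s_i=(z_i-2)/(4N)$. Note that $0\le z_i\le N$, so $s_i\le1/4$. The update divides $p_i$ by $1-qs_i$, and $-\log(1-qs_i)\ge qs_i$. Also $\log(1-s_i)\ge-s_i-s_i^2$. Therefore

$$\Delta\Phi\ge q\sum_{i=1}^Ls_i+\sum_{i:\,x_i\le b_i}(-s_i-s_i^2).\tag{7}$$

Let $z_0$ be the sum of $1/w(\theta)$ over the steps of the tour. By (2), $z_0+z_1+\dots+z_L=\ell$. Truncating a tour only reduces these sums, so Lemma 1(a) gives

$$\mathbb Ez_0\le1,\qquad\mathbb Ez_i\le2^i\mu\{U>b_i\}.$$

The first term of (7) thus has expectation at least

$$\frac q{4N}\big(\mathbb E\ell-1-2L\big)\ge\frac{\mathbb E(\ell+1)-4L}{32NL}.\tag{8}$$

*Case 1: $x_i\le b_i$ for some $i$.* For each such $i$ we have $b_i\ge u_i$, so $\mathbb Ez_i\le1$. Since $N\ge4$,

$$s_i^2\le\frac{z_i^2+4}{16N^2}\le\frac{z_i+1}{16N},\qquad\text{so}\qquad\mathbb E(-s_i-s_i^2)\ge\frac1{4N}-\frac1{8N}=\frac1{8N}.$$

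This cancels the negative term $4L/(32NL)$ in (8), and (6) follows.

*Case 2: $b_i<x_i$ for all $i$.* If $r(\theta)\le2^{-i}$ with $1\le i\le L$, then $u_i\le U(\theta)-\eta$. Hence $U(\theta)\ge x_i>b_i$ and $w(\theta)\ge2^i$. As $w\ge1$ and $2^L\ge1/\alpha$, it follows that $w\ge v/2$.

If the unlimited tour visits $B$, then the actual tour visits $B$ or has $\ell=N$. By Lemma 1(b),

$$\mathbb E\ell+N\,\mathbb P(H)\ge N\big(\mathbb P(\ell=N)+\mathbb P(H)\big)\ge\frac N{2R}\ge8L .$$

The second sum in (7) is empty. Using the last inequality to bound $4L$ in (8) gives (6).

Now sum (6) over the tours up to and including the first that visits $B$, but over at most $t$ tours. The increments are bounded, and $H$ occurs at most once among these tours. If $W_t$ is their total cost, then

$$\mathbb EW_t\le N+64NL\;\mathbb E\big[\Phi_{\rm final}(x)-\Phi_{\rm initial}(x)\big].$$

The left side does not depend on $x$, so we may average over $x$ uniform in the box. Initially $\Phi=-L\log2$. By Jensen's inequality, the average of $\log p_i$ over an interval of length $\eta$ is at most $\log(1/\eta)$. Hence

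$$\mathbb EW_t\le N+64NL^2\log(2/\eta)\le66NL^2\log(2/\eta).$$

Let $t\to\infty$. ∎

*Proof of Corollary 1:* Since $LR\ge1$, condition (3) implies $N\ge16LR$. By Theorem 1 and Markov's inequality, each run misses $B$ with probability at most $66/180<1/e$. ∎

*Proof of Corollary 2:* Enlarge the state to $(\theta,\xi)$, where $\xi$ lists $K$ samples from $P(dx;\theta)$. Proposing $\theta'\sim G(\theta,\cdot)$ with fresh samples is symmetric on the enlarged space. Let $\tilde U(\theta,\xi)$ be the sample mean, clipped to lie within $\eta$ of $U(\theta)$, and take $\{\theta\in B\}$ as the target.

The function $r$ for $\tilde U$ at resolution $\eta$ is at most the function $r$ for $U$ at resolution $3\eta$. Averaging a test function over $\xi$ and using Jensen's inequality then shows that the enlarged problem has resistance at most $R(\epsilon,\alpha,3\eta)$. So the procedure run on $\tilde U$ visits the target with probability at least $\rho$.

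By Hoeffding's inequality, none of the $k$ means is clipped, except with probability $2ke^{-2K\eta^2}\le1-\rho$. In that case the two procedures coincide, and the returned point has a true value at most $2\eta$ below that of any visited point. ∎

### C. Proofs of Theorems 2 and 3

We use a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [26].

*Lemma 2:* Let Assumption 2 hold, let $\pi$ be admissible and let $h$ be bounded. There is a function $\psi(\theta,\theta')$ such that, almost everywhere,

$$h(\theta')-h(\theta)=\psi(\theta,\theta')-\psi(\theta',\theta),\qquad\int\psi(\theta,\theta')P_\pi(\theta,d\theta')=0,$$

and $\int\psi^2\,\pi(\theta)\mu(d\theta)P_\pi(\theta,d\theta')\le\mathcal E_\pi(h)$.

*Proof:* For any set $A$ and bounded $g$, Assumption 2 applied to $g\mathbf 1_A$ gives $\mathcal E_{\mathbf 1_A}(g)\le\int_Ag^2d\mu$. Integrating over the sets $A=\{\pi>y\}$ gives $\mathcal E_\pi(g)\le\int g^2\pi\,d\mu$. So $P=P_\pi$ is positive semidefinite on $L^2(\pi\mu)$.

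Take $g=(I+P)^{-1}h$ and $\psi(\theta,\theta')=g(\theta')-Pg(\theta)$. The two identities are immediate. The second moment is

$$\langle g,(I-P^2)g\rangle=\langle h,(I-P)(I+P)^{-1}h\rangle\le\langle h,(I-P)h\rangle.\qquad∎$$

*Proof of Theorem 2(i):* Fix a test function $h$, and let $\psi_t$ be given by Lemma 2 for $\pi_t$. Let $\mathbb P$ be the law of the run. Let $\mathbb P^*$ be the law of the reversed run, in which $\theta_T\sim\pi_T\mu$ and $\theta_{t-1}\sim P_{\pi_t}(\theta_t,\cdot)$.

Detailed balance gives $d\mathbb P^*/d\mathbb P=e^{-D_T}$. Induction on $t$, forwards and backwards respectively, gives for $f\ge0$ the identities of [21]–[23],

$$\mathbb E\big[e^{-D_t}f(\theta_{t-1})\big]=\int f\pi_t\,d\mu=\mathbb E^*\big[e^{D_T-D_t}f(\theta_t)\big].\tag{9}$$

Let $A$ be the event in the hypothesis, intersected with $\{D_T\ge-\log4\}$. Since $\mathbb Ee^{-D_T}=1$, we have $\mathbb P(A)\ge1/4$. Define

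$$X=\max_t\Big|\sum_{s\le t}\mathbf 1\{D_s\le D\}\,\psi_s(\theta_{s-1},\theta_s)\Big|,$$

$$Y=\max_t\Big|\sum_{s>t}\mathbf 1\{D_T-D_s\ge-D-\log4\}\,\psi_s(\theta_s,\theta_{s-1})\Big|.$$

The variable $D_s$ depends only on $\theta_0,\dots,\theta_{s-1}$, so the sums in $X$ form a martingale under $\mathbb P$. The variable $D_T-D_s$ depends only on $\theta_s,\dots,\theta_T$, so the sums in $Y$ form a martingale in reversed time under $\mathbb P^*$.

Bound the two indicators by $e^{D-D_s}$ and $4e^{D+D_T-D_s}$. Doob's inequality, (9), Lemma 2 and (5) then give

$$\mathbb EX^2\le4e^{D}\,eT\,\mathcal E_v(h),\qquad\mathbb E^*Y^2\le16e^{D}\,eT\,\mathcal E_v(h).$$

On $A$ we have $D_T\le D$, so $\mathbb E[\mathbf 1_AY^2]\le e^D\,\mathbb E^*Y^2$.

On $A$ all the indicators equal one and $h(\theta_t)=0$ for some $t$. Hence $1\le|1-h(\theta_0)|+X+2Y$ on $A$. Taking $L^2(\mathbb P)$ norms over $A$ gives

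$$\tfrac12\le\sqrt{\mathcal A(h)}+10\,e^D\sqrt{eT\,\mathcal E_v(h)} .$$

By (4), $R\le4(1+100e^{2D+1}T)\le1100\,e^{2D}T$. ∎

*Proof of Theorem 2(ii):* Let stage $s$ have length $T_s$ and target $\pi$. Let $\Omega_s$ be the largest deviation of $h(\theta_t)$, during the stage, from its value on entry.

Suppose first that the stage starts in equilibrium. Lemma 2 writes the increments of $h$ as a forward minus a backward martingale increment. Doob's inequality, used as above, gives $\mathbb E\Omega_s^2\le(2+4)^2\,T_s\,\mathcal E_\pi(h)$.

Let $A$ be the event in the hypothesis. On $A$ the actual entering state has $f_s\le C$, so by (5), $\mathbb E[\mathbf 1_A\Omega_s^2]\le36\,CT_s\,e\,\mathcal E_v(h)$. Also $1\le|1-h(\theta_0)|+\sum_s\Omega_s$ on $A$, and $\sum_s\sqrt{T_s}\le\sqrt{ST}$. Thus

$$1/\sqrt2\le\sqrt{\mathcal A(h)}+6\sqrt{eCST\,\mathcal E_v(h)},$$

and (4) gives $R\le2(1+36eCST)\le200\,CST$. ∎

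*Proof of Theorem 3:* We use the Dirichlet principle [27, Ch. 7]. For a stationary reversible chain $(Z_t)$ and disjoint sets $A_0,A_1$, the probability of starting in $A_0$ and reaching $A_1$ before returning to $A_0$ is at most $\frac12\mathbb E(F(Z_1)-F(Z_0))^2$, for every $F$ equal to $1$ on $A_0$ and to $0$ on $A_1$.

Fix a test function $h$. For each replica let $F=1$ when the replica is at level $0$, and otherwise let $F$ be $h$ at its position. Sum the resulting bounds over the replicas.

Metropolis steps contribute at most an average of the forms $\mathcal E_{\pi_j}(h)$, which is at most $e\,\mathcal E_v(h)$ by (5). A level move changes $F$ only when a replica enters or leaves level $0$, and by reversibility these two events contribute equally. At most one replica is at level $0$, and its position has law $\mu$. So level moves contribute at most $\mathcal A(h)$.

Hence $1/T\le e\,(\mathcal A(h)+\mathcal E_v(h))$ for every test function. ∎

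### D. Proofs of Propositions 2–4

In each example $\Theta=[0,1]$ is divided into intervals. A move "to" an interval proposes a uniform point of it. With the remaining probability, which is always at least $1/2$, the proposal stays put. So Assumption 2 holds, and symmetry can be checked from the stated measures.

Consider a chain of intervals $I_0,I_1,\dots$, and let $\bar h_j$ be the mean of a test function on $I_j$. Jensen's inequality gives

$$\mathcal A(h)+\mathcal E_v(h)\ge\mu(I_0)(1-\bar h_0)^2+\sum_j\kappa_j(\bar h_j-\bar h_{j+1})^2,\qquad\kappa_j=\frac{Q(I_j\times I_{j+1})}{\sup_{I_j\cup I_{j+1}}r}.\tag{10}$$

By the Cauchy–Schwarz inequality, the reciprocals of these coefficients add as resistances in series.

*Proof of Proposition 2:* Take intervals $I_0,\dots,I_{3d+1}$ with $\mu(I_j)\propto2^{-\min\{j,d\}}$. The criterion is defined as follows.

- The *ladder* $I_0,\dots,I_d$ has $U=\frac14+\frac j{8d^2}$ on $I_j$. It holds at least half of the measure.
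- The *corridor* $I_{d+1},\dots,I_{3d}$ has values alternating between $\frac12$ ("high") and $\frac14+\frac1{8d}$ ("low"), starting with high.
- The last interval has $U=1$. Its measure exceeds $\alpha$, so it equals $B$.

The proposal is uniform on $\Theta$ with probability $1/4$. From $I_j$ it moves to $I_{j+1}$ with probability $1/16$. It moves to $I_{j-1}$ with probability $1/8$ if $j\le d$, and $1/16$ otherwise. Moves to nonexistent intervals are omitted.

On $I_j\cup I_{j+1}$ we have $r\le(2d+3)\mu(I_j)$. So $\kappa_j\ge1/(16(2d+3))$, and (10) gives $R\le cd^2$.

Now consider a step from a high interval, and let $a$ be the probability of accepting a low value. For every $\delta>0$,

$$\log\frac{\frac14+\frac1{8d}+\delta}{\frac14+\delta}\le\frac{1/(4d)}{\frac12+\delta}\le\frac2d\,\log\frac{\frac12+\delta}{\frac14+\frac1{8d}+\delta}.$$

Hence any point of the ladder is accepted with probability at least $a^{1+2/d}$. The same holds for Boltzmann weights.

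A move to a neighbour is made with probability $a/8$. If $a\ge e^{-d}$, a uniform proposal returns the chain to the ladder with probability at least $e^{-2}a/8$. Call a departure from a high interval *regular* if it is a move to a neighbour made at a step with $a\ge e^{-d}$. Given the past, the next departure is regular with probability at most $1/(1+e^{-2})<8/9$.

To reach $B$ within $T$ steps, one of three things must happen.

1. The initial point or a uniform proposal falls outside the ladder. This has probability at most $(T+1)(2d+1)2^{-d}$.
2. A move from a high interval to a neighbour is accepted when $a<e^{-d}$. This has probability at most $Te^{-d}$.
3. After some entry into the corridor, $d$ consecutive departures are regular. This has probability at most $T(8/9)^d$.

Adding the three bounds proves the claim. ∎

*Proof of Proposition 3:* Take $I_0,\dots,I_{d-1}$ with $\mu(I_j)\propto2^{-j}$. From $I_j$ the proposal moves to $I_{j-1}$, $I_j$ and $I_{j+1}$ with probabilities $1/4$, $1/8$ and $1/8$, omitting nonexistent intervals. Divide each interval into $M$ equal parts.

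Let $U=j/(2d)$ on $I_j$, except that $U=1$ on one hidden part of some $I_i$. With $\alpha=2^{-2d-1}$, that part equals $B$.

For $j\le i$ we have $r\le2\mu(I_j)$ on $I_j$, so $\kappa_j\ge1/16$ for $j<i$. Moves within $I_i$ add to (10) a further term

$$\tfrac1{16}\operatorname{Var}_{I_i}(h)\ge\frac{\bar h_i^2}{16M}.$$

Thus $R\le2+16(d-1)+16M\le32M$.

The criteria agree with a common background outside the hidden part. Run on that background, an algorithm with $k$ evaluations and one output touches at most $k+1$ of the $dM$ parts. Its average probability of success is therefore at most $(k+1)/(dM)$. ∎

*Proof of Proposition 4:* Take one interval for each binary string $\omega$ of length $|\omega|\le d$, with measure proportional to $16^{-|\omega|}$. For $|\omega|<d$ add a *dip* $\omega^-$ with measure $\mu(\omega)/16$. The empty string has measure more than $0.8$.

Let $\zeta=1/(40d)$. The proposal probabilities are:

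- $\omega\to\omega^-$: $1/128$, and $\omega^-\to\omega$: $1/8$;
- $\omega^-\to\omega0$ and $\omega0\to\omega^-$: $1/8$ each;
- $\omega\to\omega1$: $\zeta/128$, and $\omega1\to\omega$: $\zeta/8$.

For $|\omega|=j$ let $U=y_{2j}$ on $\omega^-$ and $U=y_{2j+1}$ on $\omega$, where $y_l=l/(4d+2)$. The one exception is a hidden string $\omega^*$ of length $d$, on which $U=1$. With $\alpha=16^{-d}/2$, this interval equals $B$. The argument of Proposition 3 shows that $2^{d-1}-1$ evaluations are needed.

Now let $T=2\cdot10^5d^2$ and $\Lambda=20T$. Choose $\log\phi$ linear between consecutive $y_l$ and constant above $1/2$, with the following ratios for $j<d$:

- $\phi(y_{2j+2})/\phi(y_{2j+1})=\Lambda$;
- $\phi(y_{2j+1})/\phi(y_{2j})$ equals $1$ if bit $j+1$ of $\omega^*$ is $0$, and $\Lambda$ if it is $1$.

Let the last ratio $\phi(y_{2d+1})/\phi(y_{2d})$ be $1$. Then $\pi\propto\phi(U)$ is admissible with $1/\eta=(4d+2)\log\Lambda$. Take $\pi_t=\pi$ for all $t\ge1$, so that

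$$D_t=D_1\le\log\frac{\max\phi}{\min\phi}\le2d\log\Lambda .$$

Moves back to an earlier generation, and moves into a dip where the hidden bit is $1$, are accepted with probability at most $1/\Lambda$. None occurs in $T$ steps, except with probability $0.05$.

Ignore those moves. Where the hidden bit is $1$, the chain advances correctly in $128/\zeta=5120d$ expected steps. Where it is $0$, the chain advances in at most $264$ expected steps, and takes the wrong branch with probability at most $2\zeta$.

Starting from the empty string, a wrong turn thus has probability at most $2d\zeta=0.05$. By Markov's inequality, $d$ advances take more than $T$ steps with probability at most $0.05$. The run succeeds with probability at least $0.8-0.15>1/2$. ∎
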